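# How large a test set does validation need? Sharp finite-sample bounds for arbitrary penalties, with an application to bridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Hong and Fisher (2016) state that every validated penalized regression is consistent when the training size $n_t$ and the test size $n_s$ are both large relative to the number of covariates $p$. We determine how far the condition on the test set can be relaxed. For Gaussian regression with an $\mathcal L_\gamma$ penalty and $n_s\le n_t$, the worst-case squared error, truncated at one, has order $p/n_t+1/n_s$ if $\gamma\ge1$ and
$$
\frac p{n_t}+\frac{\min\{p,\,1+\log(n_t/n_s)\}}{n_s}
$$
if $0<\gamma<1$. The lower bound uses a nearly uncorrelated design whose regularization path counts in binary. No penalty is worse than this example. When $p$ is unrestricted, we prove an oracle inequality for validation over the path of an arbitrary penalty. Its remainder is logarithmic, does not involve $p$, and has the best possible order. Finally, for any bounded loss and any model space, we bound how far the test error can fall below the training error along a path, with the optimal leading constant for small test fractions.

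## 1 Introduction

Validation fits a family of models on a training set and keeps the one that predicts a test set best. In penalized regression the family is a continuum indexed by one penalty parameter. A single parameter seems to leave little room for overfitting the test set. However, the fitted model can jump as the parameter moves, and it can pass through exponentially many distinct models.

Xu, Hong and Fisher (2016), hereafter XHF, analyze this procedure through generalization ability (GA). They treat all $\mathcal L_\gamma$ penalties with $\gamma>0$ together. They bound the distance between the validated estimate and ordinary least squares (OLS), and their Corollary 2 states consistency when $p/\min\{n_t,n_s\}\to0$. This condition asks the test set to be large enough to estimate all $p$ coefficients, although it is used only to choose one number.

We find the necessary and sufficient condition. It changes at $\gamma=1$. Below that value, the test set may have to grow merely because the training set does.

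### 1.1 Existing approaches to the cost of validation

Selecting among $J$ fitted regressions costs a remainder of order $(\log J)/n_s$ (Györfi et al., 2002). Chatterjee and Jafarov (2015) and Chetverikov, Liao and Chernozhukov (2021) study the cross-validated lasso on finite grids. For a continuum, Lecué and Mitchell (2012) use entropy conditions on the fitted family.

The closest general result is due to Feng and Simon (2020). They obtain a logarithmic remainder when the fit is Lipschitz in the tuning parameter, and the Lipschitz constant enters the bound. Paths with $\gamma<1$ are discontinuous, so that theory does not cover them.

A separate literature counts the pieces of a path. Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012) construct data sets with exponentially many pieces, for support vector machines and the lasso respectively. Li and Singer (2018) show that Gaussian perturbation makes the lasso count polynomial when $n\ge p$. Balcan, Nguyen and Sharma (2023) show that tuning the elastic net across problem instances has pseudo-dimension of order $p$. These results do not determine the error of validation on one i.i.d. sample. For instance, the lasso turns out to pay no logarithm in Theorem 3 below.

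### 1.2 Main results and contributions

The **first contribution** is a counterpart to the XHF upper bound on the test error. For every bounded loss, model space and penalty, the test error along the whole path is at least the training error minus a term of order $\sqrt{(\log n)/n_s}$. No measure of model complexity appears. An example shows that the leading constant is optimal (Theorems 1 and 2).

The **second contribution** is the exact order of the worst-case error of validated $\mathcal L_\gamma$ regression for every $\gamma>0$ (Theorem 3). Its main ingredient is an example in which the ordinary bridge penalty overfits the test set on i.i.d. Gaussian data with covariance arbitrarily close to the identity.

The **third contribution** is an oracle inequality for Gaussian regression in any dimension, with a matching lower bound (Theorems 4 and 5). It requires no grid, convexity, continuity of the path, sparsity or eigenvalue bound.

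The upper bounds for general penalties share one device. We group models by their loss on an enlarged or perturbed sample, and represent each group by its least penalized member. Conditioning on a pooled sample goes back to Vapnik and Chervonenkis (1971). Kearns and Ron (1999) compare held-out and training errors of an exact minimizer over one fixed class. Cutting an objective into thin slices and choosing a witness for each is familiar from the smoothed analysis of discrete Pareto sets (Beier and Vöcking, 2004; Moitra and O'Donnell, 2012). None of our proofs relies on the bounds in XHF.

Section 2 treats general extremum estimators, Section 3 treats penalized regression, and Section 4 concludes. The Appendix contains the proofs.

## 2 Generalization ability and a lower bound for the generalization error

### 2.1 Paths, efficient models and validation

A sample $z_1,\dots,z_n$ is divided into a training set of size $n_t$ and a test set of size $n_s$. Throughout, $1\le n_s\le n_t$ and $n=n_t+n_s$. A model $b$ in a space $\Lambda$ has loss $Q(b\mid z)$ and penalty $P(b)\in[0,\infty)$.

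**Definition 1 (Errors, path and validated estimate).**

1. The **empirical training error** (eTE) $\mathcal R_t(b)$ and the **empirical generalization error** (eGE) $\mathcal R_s(b)$ are the average losses on the training and test sets. The **population error** is $\mathcal R(b)=\mathbb E\,Q(b\mid z)$.
2. The **path** consists of all global minimizers $b_\lambda$, for $\lambda\ge0$, of
$$\mathcal R_t(b)+\lambda P(b).\tag{1}$$
3. A model $b$ is **efficient** if $P(a)\le P(b)$ implies $\mathcal R_t(a)\ge\mathcal R_t(b)$.
4. A **validated estimate** $b_{pen}$ is any efficient model whose eGE is at most that of every model on the path.

Every model on the path is efficient. Thus a minimizer of the eGE over the path, which is the estimate defined in XHF, is a validated estimate. Our results hold for any rule for breaking ties. As in XHF, estimates and events are assumed measurable.

**Assumptions**

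**A1.** The loss takes values in $[0,1]$.

**A2.** The test set is a uniformly random subset of size $n_s$.

Under A2 the sample itself may be fixed and arbitrary. For i.i.d. data, a fixed split is equivalent to a random one.

### 2.2 The lower bound for the empirical generalization error

Put $N=\lceil n/\sqrt{n_s}\rceil$.

**Theorem 1 (Lower bound for the eGE along any path).** *Under A1 and A2, for $\alpha\in(0,1)$, with probability at least $1-\alpha$ every efficient model $b$ satisfies*
$$
\mathcal R_s(b)\ \ge\ \mathcal R_t(b)-\frac n{n_t}\sqrt{\frac{\log(N/\alpha)}{2n_s}}-\frac1{\sqrt{n_s}}.\tag{2}
$$

**Theorem 2 (Optimality of the constant).** *Let $n\to\infty$ with $n_s/n\to0$ and $n_s/\log n\to\infty$. There are i.i.d. problems satisfying A1, with finite model spaces, such that for every fixed $\varepsilon\in(0,1)$, with probability tending to one, some $b_\lambda$ satisfies*
$$
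\mathcal R_s(b_\lambda)\ \le\ \mathcal R_t(b_\lambda)-(1-\varepsilon)\sqrt{\frac{\log N}{2n_s}}.
$$

Two remarks describe the scope of (2).

- (*Complexity matters only for the training set.*) Suppose the data are i.i.d. Let $\Gamma=\sup_b\{\mathcal R(b)-\mathcal R_t(b)\}$, which is the quantity controlled by the VC inequality. Let $b^\circ$ be any model on the path chosen without the test set. Combine (2), the inequality $\mathcal R_s(b_{pen})\le\mathcal R_s(b^\circ)$, and Hoeffding's inequality for $b^\circ$. With probability at least $1-2\alpha$,
$$\mathcal R(b_{pen})\le\mathcal R(b^\circ)+\Gamma+C\sqrt{\log(n/\alpha)/n_s}.$$

- (*There is no analogue for two penalty parameters.*) Number the models of a finite space $1,\dots,J$, and set $P_1(j)=j^2$ and $P_2(j)=(J+1-j)^2$. The combination $(J+1-k)P_1+kP_2$ is uniquely minimized at $j=k$. Large multiples of it therefore select model $k$, whatever the data. A two-parameter family can thus contain every model.

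## 3 Finite-sample and asymptotic limits of validation for penalized regression

### 3.1 Definitions and further assumptions

We now use the loss $(y-\mathbf x^Tb)^2$ and replace A1 by the following.

**A3.** The observations are i.i.d. with $y=\mathbf x^T\beta+u$. Here $\mathbf x\sim N(0,\Sigma)$ and $u\sim N(0,1)$ are independent, and $\Sigma$ is nonsingular.

**A4.** The penalty is lower semicontinuous and is minimized at $b=0$.

The unit noise variance only fixes the scale. The **excess error** is
$$\mathcal E(b)=\mathcal R(b)-\mathcal R(\beta)=(b-\beta)^T\Sigma(b-\beta).$$

**Definition 2 (Worst-case error).** Fix $\delta\in(0,1/2]$. Define
$$\mathrm{Risk}(n_t,n_s,p)=\sup\ \mathbb E\min\{1,\|b_{pen}-\beta\|_2^2\}.$$
The supremum is over models with at most $p$ covariates, $\|\beta\|_2\le1$, $\Sigma_{jj}=1$ for all $j$, and $\|\Sigma-I\|_{op}\le\delta$. We write $\mathrm{Risk}_\gamma$ for the bridge penalty $P(b)=\sum_j|b_j|^\gamma$.

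### 3.2 Main results for validated estimates

#### 3.2.1 Case: $p\le n_t$

Define
$$
\psi_\gamma=\begin{cases}1,&\gamma\ge1,\\ \min\{p,\ 1+\log(n_t/n_s)\},&0<\gamma<1.\end{cases}
$$

**Theorem 3 (Exact order of the error).** *Assume A3 and $p\le n_t$. For every $\gamma>0$,*
$$
c_{\gamma,\delta}\min\Big\{1,\frac p{n_t}+\frac{\psi_\gamma}{n_s}\Big\}\ \le\ \mathrm{Risk}_\gamma(n_t,n_s,p)\ \le\ C\min\Big\{1,\frac p{n_t}+\frac{\psi_\gamma}{n_s}\Big\},
$$
*where $c_{\gamma,\delta}>0$ and $C$ is absolute. The upper bound given for $\gamma<1$ holds for every penalty satisfying A4. The upper bound given for $\gamma\ge1$ holds for every such penalty with convex sublevel sets.*

**Corollary 1 (Necessary and sufficient condition for consistency).** *Along any sequence with $p,n_s\le n_t$, we have $\mathrm{Risk}_\gamma\to0$ if and only if $p/n_t\to0$ and*
$$
n_s\to\infty\quad(\gamma\ge1),\qquad\qquad \frac{n_s}{\min\{p,\log n_t\}}\to\infty\quad(0<\gamma<1).
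$$

These results bear on XHF in three ways.

- (*The condition $p/n_s\to0$.*) It cannot be weakened when $\gamma<1$ and $p=O(\log n_t)$. For larger $p$, it can be replaced by $(\log n_t)/n_s\to0$, for all penalties.

- (*More training data can destroy uniform consistency.*) Take $p=n_s=k$ and $\gamma<1$. The worst-case error tends to zero if $n_t=k^2$. It stays bounded away from zero if $n_t=\lceil e^k\rceil$. The extra data let the path resolve more nearly tied models, among which the test set then chooses.

- (*Distance from OLS.*) In the example behind Theorem 3, OLS lies on the path and is exponentially more accurate than $b_{pen}$. The example therefore also bounds from below $\|b_{pen}-b_{OLS}\|_2$, the quantity in Theorem 3 of XHF.

The example has $m$ pairs of weakly correlated covariates and one further covariate. Over an interval of $\lambda$, the bridge penalty keeps exactly one member of each pair. The $2^m$ resulting models are tied. An exponentially small change to the design breaks the ties so that the path visits all of them in binary order. The test set can then fit $m$ independent features of its own noise by choosing $\lambda$.

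#### 3.2.2 Case: $p$ unrestricted

When $p>n_t$, the natural benchmark is the best model on the path. For $H\ge3$, let $\mathcal B_H$ be the set of models on the path with
$$\mathcal R_t(b)\ge1/H\qquad\text{and}\qquad\mathcal R(b)\le H.\tag{3}$$
Only $\log\log H$ enters the bounds, so taking $H=e^n$ costs no more, in order, than taking $H$ constant.

**Theorem 4 (Oracle inequality for any penalty in any dimension).** *Assume A3 and A4. Let $\alpha\in(0,1/2]$, $\varepsilon\in(0,1]$ and $\psi=\log(n/\alpha)+\log\log H$. If $n_s\ge C\psi/\varepsilon^2$, then with probability at least $1-\alpha$ every efficient $b$ satisfying (3) obeys*
$$
\big|\mathcal R_s(b)-\mathcal R_s(\beta)-\mathcal E(b)\big|\le\frac\varepsilon3\,\mathcal E(b)+\frac{C\psi}{\varepsilon n_s}.\tag{4}
$$
*On this event, any minimizer $\hat b$ of the eGE over $\mathcal B_H$ satisfies*
$$
\mathcal E(\hat b)\le(1+\varepsilon)\inf_{b\in\mathcal B_H}\mathcal E(b)+\frac{3C\psi}{\varepsilon n_s}.\tag{5}
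$$
*The constant $C$ is absolute.*

**Theorem 5 (Optimality of the remainder).** *There are absolute constants $c,H_0>0$ with the following property. Let $n\to\infty$, with $H\ge H_0$ possibly depending on $n$ and $n_s\ge\log n+\log\log H$. There are a dimension $p$ and a penalty satisfying A4 such that, for $\beta=0$ and $\Sigma=I$, with probability tending to one,*
$$
\inf_{b\in\mathcal B_H}\mathcal E(b)=0\qquad\text{and}\qquad\mathcal E(\hat b)\ge c\,\frac{\log n+\log\log H}{n_s}.
$$

Under a Gaussian design, then, the logarithmic remainder of Feng and Simon (2020) survives the removal of their Lipschitz condition. In this generality the logarithm is necessary even for a balanced split. A restriction such as (3) is also necessary.

## 4 Conclusion

Choosing one penalty parameter has a logarithmic worst-case cost, however irregular the penalty. In well-conditioned Gaussian regression with $p\le n_t$, every bridge penalty with $\gamma<1$ attains the worst order possible, while convex penalties pay for only one parameter. This replaces the sample-size condition of XHF by a necessary and sufficient one.

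Our results concern a single split and global minimizers of (1). They do not cover local solutions of nonconvex problems or $K$-fold averaging. The proofs for Section 3 use Gaussian rotation invariance, and we leave other designs open.

## Appendix

Unmarked norms are Euclidean or operator norms. The constants $c,C$ may change from line to line and are absolute unless stated otherwise. Auxiliary symbols are local to each proof. The Gaussian width of a set $V$ is $w(V)=\mathbb E\sup_{v\in V}g^Tv$, where $g\sim N(0,I)$.

We use the following published facts. For F2 and F3, see Vershynin (2018).

**F1** (Hoeffding, 1963). The mean of $k$ values in $[0,1]$, sampled independently or without replacement, exceeds its expectation by more than $t$ with probability at most $e^{-2kt^2}$. The same holds for the lower tail.

**F2.** An $r$-Lipschitz function of a standard Gaussian vector has variance at most $r^2$ and is sub-Gaussian with parameter $r$. Hence a union of $K$ subsets of the ball of radius $r$ has width at most their largest width plus $r\sqrt{2\log K}$.

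**F3.** Let $W$ be a $k\times d$ standard Gaussian matrix. With probability at least $1-2e^{-x}$, $\|W\|\le C\sqrt{k+d+x}$. If $d+x\le k$, then with the same probability $\|W^TW/k-I\|\le C\sqrt{(d+x)/k}$.

**F4** (Liaw et al., 2017). For such $W$, a set $V$ in the ball of radius $r$, and $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in V}\big|\|Wv\|-\sqrt k\|v\|\big|\le C\,(w(V)+rt).$$

**F5** (Dasgupta and Gupta, 2003). Let $q$ be uniform on the unit sphere of $\mathbb R^n$, and let $\Pi$ project onto $k$ coordinates. For $0<\varepsilon<1$,
$$\mathbb P\{|(n/k)\|\Pi q\|^2-1|>\varepsilon\}\le2e^{-ck\varepsilon^2}.$$

**F6** (Rényi, 1962). Call a term of a sequence a *record* if it is smaller than all earlier terms. For i.i.d. continuous variables, the record events are independent, with probabilities $1,1/2,1/3,\dots$.

### Proof of Theorem 1

Fix the sample. The total loss $L(b)=\sum_{i=1}^nQ(b\mid z_i)$ does not depend on the split, and
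$$
G(b):=\mathcal R_t(b)-\mathcal R_s(b)=\frac{n\mathcal R_t(b)-L(b)}{n_s}=\frac n{n_t}\Big(\frac{L(b)}n-\mathcal R_s(b)\Big).\tag{6}
$$
Cover $[0,n]$ by $N$ intervals of length $\sqrt{n_s}$, and fix one of them. Call a split *bad* if some efficient model with total loss in this interval violates (2).

Choose one such model for each of the finitely many bad splits. Let $a$ have the smallest penalty among the chosen models. The model $a$ does not depend on the realized split.

Consider a bad split and its chosen model $b$. Since $P(a)\le P(b)$, efficiency gives $\mathcal R_t(a)\ge\mathcal R_t(b)$. By the first formula for $G$ in (6),
$$G(a)\ge G(b)-\frac1{\sqrt{n_s}}>\frac n{n_t}\sqrt{\frac{\log(N/\alpha)}{2n_s}}.$$
By the second formula and F1, this has probability at most $\alpha/N$. Sum over the intervals. ∎

### Proof of Theorem 2

**Lemma 1 (Records lie on the path).** *Suppose that model $j$ has penalty $A^j$ and eTE at most $B$. Suppose that every other model has either eTE at least $\mathcal R_t(j)+\eta$ or penalty at least $A^{j+1}$, where $\eta>0$. If losses are nonnegative and $A>1+2B/\eta$, then $j$ is the unique minimizer of (1) at $\lambda=\eta/(2A^j)$.*

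*Proof.* A model of the first kind has objective larger by at least $\eta/2$. A model of the second kind has objective larger by at least $(A-1)\eta/2-B>0$. ∎

Set
$$
\xi^2=\frac1{n_s}+\frac{\log n}{n_t},\qquad k=\Big\lceil\frac1{\xi\sqrt{\log n}}\Big\rceil,\qquad M=\lceil e^{n_t\xi^2}\rceil,\qquad J=kM.
$$
Divide $\{1,\dots,J\}$ into $k$ consecutive blocks of size $M$. An observation $z\in\{0,1\}^J$ has independent coordinates, with mean $\mu_i=1/2-3i\xi$ in block $i$. Since $k\xi\to0$, these means tend to $1/2$ uniformly. Put
$$Q(j\mid z)=(1-1/n)z_j+(1-j/J)/n,\qquad P(j)=(2+2nJ)^j.$$

Let $\bar z_j$ be the training mean of coordinate $j$. By Lemma 1 with $\eta=1/(nJ)$, model $j$ is on the path whenever $\bar z_j\le\bar z_l$ for all $l<j$.

By F1, every $\bar z_j$ is within $\xi$ of its mean, except with probability $2kMe^{-2n_t\xi^2}\le4k/n\to0$. On this event each block lies strictly below all earlier blocks.

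Break ties within blocks by independent uniform variables. Every resulting within-block record is then on the path. By F6 and Chebyshev's inequality, with probability tending to one the number of these records is at least
$$\tfrac12k\log M\ge\frac{n_t}{2\sqrt{n_s\log n}}=N^{1-o(1)}.$$

Let $t=(1-\varepsilon/2)\sqrt{\log N/(2n_s)}$. Then $t\to0$, $n_st^2\to\infty$ and $\xi=o(t)$. By Stirling's formula, each of the $\lfloor\sqrt{n_s}\rfloor$ integers just below $n_s(\mu_i-t)$ has $\mathrm{Binomial}(n_s,\mu_i)$ probability at least $cn_s^{-1/2}e^{-(2+o(1))n_st^2}$. Hence a given coordinate has test mean at most $\mu_i-t$ with probability at least $N^{-(1-\varepsilon/2)^2-o(1)}$.

The test means are independent of each other and of the training set. So some record has this property with probability tending to one. For that record,
$$\mathcal R_t-\mathcal R_s\ge(1-1/n)(t-\xi)=(1-o(1))\,t.\qquad∎$$

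### Notation and a lemma for regression

Write $X=Z\Sigma^{1/2}$, so that $Z$ is standard Gaussian. Identify a model $b$ with $v=\Sigma^{1/2}(b-\beta)$, so that $\mathcal E(b)=\|v\|^2$. Put
$$D_s(v)=\|u_s-Z_sv\|^2-\|u_s\|^2=n_s\{\mathcal R_s(b)-\mathcal R_s(\beta)\}.$$
Define $D_t$ likewise on the training set, and let $D=D_t+D_s$.

**Lemma 2 (Test error on a set of small width).** *Let $V$ be determined by the training set and lie in the ball of radius $r$. Suppose $w(V)\le rt$, where $1\le t\le\sqrt{n_s}$. With conditional probability at least $1-Ce^{-t^2}$,*
$$\sup_{v\in V}\big|D_s(v)/n_s-\|v\|^2\big|\le C(r^2+r)\,t/\sqrt{n_s}.$$

*Proof.* We have $D_s(v)=\|Z_sv\|^2-2\|u_s\|\,g^Tv$, where $g=Z_s^Tu_s/\|u_s\|$ is standard Gaussian. F4 controls the first term. By F2, $\|u_s\|\le3\sqrt{n_s}$ and $\sup_V|g^Tv|\le3rt$, except with probability $3e^{-t^2}$. ∎

### Proof of Theorem 3: upper bounds

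The bounds increase with $p$, so we may assume there are exactly $p$ covariates. We prove the bound for each of three values of $\psi$:

- $\psi=p$, for any penalty;
- $\psi=1$, for a penalty with convex sublevel sets;
- $\psi=1+\log(n_t/n_s)$, for any penalty.

For $x\ge1$ and large absolute constants $C_0$ and $A$, put
$$\rho=C_0\sqrt{(p+x)/n_t},\qquad r_0=A\big(\rho+\sqrt{(\psi+x)/n_s}\big).$$
We show that if $r_0\le1$, then $\mathcal E(b_{pen})\le r_0^2$ with probability at least $1-Ce^{-x}$. Since $\|b-\beta\|^2\le2\mathcal E(b)$ and the loss is truncated at one, integration over $x$ then gives the result.

Let $W=[Z,u]$ be the pooled $n\times(p+1)$ matrix, and let $W_t$ be its training rows. Define the events
$$\mathcal G_t=\{\|W_t^TW_t/n_t-I\|\le\rho\},\qquad \mathcal G=\{\|W^TW/n-I\|\le\rho\}.$$
By F3, both hold except with probability $4e^{-x}$. On the respective events, $D_t(v)/n_t$ and $D(v)/n$ differ from $\|v\|^2$ by at most $\rho\|v\|^2+2\rho\|v\|$.

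On $\mathcal G_t$, comparison with $b=0$ shows that every efficient model has $\|v\|\le2$. Comparison with $b=\beta$ shows that $\|v_{OLS}\|\le3\rho$. Lemma 2 for this single point, with $t=\sqrt x$, gives $D_s(v_{OLS})<n_sr_0^2/8$ except with probability $Ce^{-x}$. OLS is on the path, so the same inequality holds for $b_{pen}$.

For $r\in[r_0,2]$, let $S_r=\{v:r\le\|v\|\le2r\}$. It suffices to prove
$$
\mathbb P\big(\mathcal G_t\cap\mathcal G\cap\{\text{some efficient }v\in S_r\text{ has }D_s(v)<n_sr^2/8\}\big)\le Ce^{\psi-cn_sr^2},\tag{7}
$$
with $c,C$ independent of $A$. Indeed, for large $A$ the sum of (7) over $r=2^jr_0$ is at most $Ce^{-x}$. Note that on the respective events, $D_t/n_t$ and $D/n$ lie in $[3r^2/4,5r^2]$ throughout $S_r$.

**The values $\psi=p$ and $\psi=1$.** The set $V$ of efficient points in $S_r$ always has width at most $2r\sqrt p$.

Suppose the sublevel sets are convex, and let $a,v\in V$ with $P(a)\le P(v)$. Then $v$ minimizes $D_t$ over a convex set containing $a$. The projection inequality gives, on $\mathcal G_t$,
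$$D_t(a)-D_t(v)\ge\|Z_t(a-v)\|^2\ge n_t\|a-v\|^2/2.$$
So the increments of $g^Tv$ on $V$ have variance at most that of Brownian motion read at the times $2D_t(v)/n_t\in[0,10r^2]$. The Sudakov–Fernique inequality yields $w(V)\le3r$.

In both cases $w(V)\le3r\sqrt\psi$. Apply Lemma 2 with radius $2r$ and $t=c'r\sqrt{n_s}$, choosing first $c'$ small and then $A$ large. It gives $D_s\ge n_sr^2/2$ on $V$, except with probability $Ce^{-t^2}$. This proves (7).

**The value $\psi=1+\log(n_t/n_s)$.** Fix $W\in\mathcal G$. Cover $[3nr^2/4,5nr^2]$ by at most $Cn_t/n_s$ closed intervals of length $n_sr^2/8$. For each interval with nonempty preimage under $D$ in $S_r$, choose a representative that minimizes $P$ on this compact preimage.

If $v\in S_r$ is efficient and $a$ is its representative, then $D_t(v)\le D_t(a)$. Therefore
$$D_s(v)=D(v)-D_t(v)\ge D_s(a)-n_sr^2/8.\tag{8}$$

Now replace $W$ by $OW$, where $O$ is an independent Haar orthogonal matrix. This preserves the law of the data. It leaves $\mathcal G$, $D$ and the representatives unchanged, and (8) holds for each value of $O$.

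For a representative $a$, let $e=u-Za$, computed before the rotation. The symmetric matrix $ee^T-uu^T$ has rank at most two and trace $D(a)$. Its nuclear norm is at most $\|e-u\|\|e+u\|\le Cnr$. Write it as $\mu_1q_1q_1^T+\mu_2q_2q_2^T$ with orthonormal $q_1,q_2$. After the rotation,
$$D_s(a)=\mu_1\|\Pi Oq_1\|^2+\mu_2\|\Pi Oq_2\|^2,$$
where $\Pi$ projects onto the test coordinates.

Apply F5 with $\varepsilon=c'r$ and $c'$ small. Except with probability $4e^{-cn_sr^2}$,
$$(n/n_s)D_s(a)\ge D(a)-Cc'nr^2\ge nr^2/2.$$
A union bound over the representatives and (8) give (7), after averaging over $W$. ∎

### Proof of Theorem 3: lower bounds

**The term $p/n_t$.** Take $\Sigma=I$ and $\beta\in\{\pm(4n)^{-1/2}\}^p$. Changing one sign gives Kullback–Leibler divergence $1/2$ for the whole sample. The truncated loss is at least $1/(4n)$ times the number of wrongly estimated signs. Assouad's lemma gives risk at least $cp/n\ge cp/(2n_t)$.

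**The term $1/n_s$.** Take one covariate and $\beta=n_s^{-1/2}$. Since $b_\lambda\to0$ as $\lambda\to\infty$, we have $\mathcal R_s(b_{pen})\le\mathcal R_s(0)$. Thus $X_s^TY_s\le0$ implies $b_{pen}\le0$. Given $X_s$, that event has probability $\Phi(-\|X_s\|/\sqrt{n_s})$, so its overall probability is at least $\frac34\Phi(-2)$. The risk is therefore at least $c/n_s$. This completes the case $\gamma\ge1$.

**The term $\psi_\gamma/n_s$ for $0<\gamma<1$.** In the rest of this proof, constants may depend on $\gamma$ and $\delta$. Put
$$m=\Big\lfloor\min\Big\{\frac{p-1}2,\ \frac{\log(n_t/n_s)}{10},\ n_s\Big\}\Big\rfloor.$$
Then $\min\{1,\psi_\gamma/n_s\}\le C(m+1)/n_s$. The preceding bound covers bounded $m$. It therefore suffices to prove risk at least $cm/n_s$ for $m$ larger than a constant.

*Step 1: one pair of covariates.* Let $\varrho=\delta/2$ and define
$$\phi_\lambda(t)=t^2-2t+\lambda|t|^\gamma,\qquad f_\lambda(x,y)=\phi_\lambda(x)+\phi_\lambda(y)+2\varrho xy.$$
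On $t>0$, the function $(2t-t^2)/t^\gamma$ has a unique maximum $\lambda_0$, attained at $t_0=2(1-\gamma)/(2-\gamma)$. Thus $\phi_{\lambda_0}\ge0$, with zeros exactly at $0$ and $t_0$. Direct calculation gives $\phi_{\lambda_0}''(t_0)=2-\gamma$.

We claim that $f_{\lambda_0}\ge0$, with zeros exactly at $(0,0)$, $(t_0,0)$ and $(0,t_0)$. This is clear on $xy\ge0$. By symmetry it remains to consider $x<0<y$.

- If $y\le1/\varrho$, then $\phi_{\lambda_0}(x)+2\varrho xy>2|x|(1-\varrho y)\ge0$.
- If $y>1/\varrho\ge4$, then $f_{\lambda_0}(x,y)\ge(1-\varrho^2)y^2-2y>0$.

Fix small neighborhoods of the three zeros. For $\lambda$ close enough to $\lambda_0$, the following hold.

- Outside the neighborhoods, $f_\lambda(x,y)\ge c(1+x^2+y^2)$, by continuity and coercivity.
- Near $(0,0)$, $f_\lambda\ge0$, because the penalty dominates the linear terms.
- Near $(t_0,0)$, $f_\lambda(x,y)\ge\phi_\lambda(x)+y^2$ for the same reason, and $\phi_\lambda''(x)\ge1/2$. The symmetric statement holds near $(0,t_0)$.

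By the implicit function theorem, $\phi_\lambda$ has a local minimizer $t(\lambda)\in(t_0/2,1)$ near $t_0$, with $t'(\lambda)<0$. For $\lambda<\lambda_0$ its value is negative. Hence there is a nondegenerate compact interval $I$ just below $\lambda_0$ on which, writing $t=t(\lambda)$,
$$f_\lambda(x,y)-\phi_\lambda(t)\ge c\,\mathrm{dist}\big((x,y),\{(t,0),(0,t)\}\big)^2\quad\text{for all }x,y.\tag{9}$$
Setting $y=0$ also gives $\phi_\lambda(x)-\phi_\lambda(t)\ge c(x-t)^2$.

*Step 2: the binary counter.* Use $2m+1$ coordinates $\theta=(\theta_0,\theta_1^+,\theta_1^-,\dots,\theta_m^+,\theta_m^-)$, and put
$$F^0_\lambda(\theta)=\phi_\lambda(\theta_0)+\sum_{j=1}^mf_\lambda(\theta_j^+,\theta_j^-)=\theta^T\Sigma_0\theta-2\,\mathbf 1^T\theta+\lambda P(\theta).$$
The matrix $\Sigma_0$ has unit diagonal and correlation $\varrho$ within each pair.

For $z\in\{\pm1\}^m$, let $\theta(z,t)$ have $\theta_0=t$, $\theta_j^{z_j}=t$ and $\theta_j^{-z_j}=0$. For $\lambda\in I$ and $t=t(\lambda)$, these $2^m$ points minimize $F_\lambda^0$. By (9), $F^0_\lambda$ exceeds its minimum by at least $c$ times the squared distance to this set.

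Choose constants $a_0,a_1$ such that $\lambda\mapsto a_1+a_0/t(\lambda)$ maps $I$ onto $[-1,1]$. Define a vector $\ell$ and a function $h$ by
$$\ell^T\theta=\sum_j2^{-j}(\theta_j^+-\theta_j^-),$$
$$h(\theta)=(\ell^T\theta)^2-\sum_j4^{-j}\big\{(\theta_j^+)^2+(\theta_j^-)^2\big\}-2(a_0+a_1\theta_0)\,\ell^T\theta.$$
Write $h(\theta)=\theta^TB\theta-2a_0\ell^T\theta$. The symmetric matrix $B$ has zero diagonal. Since $\|\ell\|\le1$, we have $\|B\|\le C$. Since also $|\ell^T\theta(z,t)|\le1$, we have $\|\nabla h(\theta(z,t))\|\le C$. Both bounds are uniform in $m$.

With $\omega(z)=\sum_j2^{-j}z_j$,
$$h(\theta(z,t))=t^2\big(\omega(z)-a_1-a_0/t\big)^2+\text{a function of }t\text{ alone}.\tag{10}$$

Set $\epsilon=8^{-m}$ and
$$\Sigma=\Sigma_0+\epsilon B,\qquad\theta^*=\Sigma^{-1}(\mathbf 1+\epsilon a_0\ell).$$
For large $m$, the matrix $\Sigma$ has unit diagonal, $\|\Sigma-I\|\le\delta$, and $\|\theta^*\|\le C\sqrt m$. Up to an additive constant,
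$$F_\lambda(\theta):=(\theta-\theta^*)^T\Sigma(\theta-\theta^*)+\lambda P(\theta)$$
equals $F_\lambda^0(\theta)+\epsilon h(\theta)$.

Given $z$, choose $\lambda_z\in I$ so that $t=t(\lambda_z)$ satisfies $a_1+a_0/t=\omega(z)$. For any $\theta$, let $\theta(z',t)$ be the nearest of the $2^m$ points, at distance $\Delta$. Distinct sign vectors have values of $\omega$ at least $2^{1-m}$ apart. By (9) and (10),
$$
\begin{aligned}
F_{\lambda_z}(\theta)-F_{\lambda_z}(\theta(z,t))&\ge c\Delta^2-C\epsilon(\Delta+\Delta^2)+c\,\epsilon\,4^{-m}1_{\{z'\ne z\}}\\
&\ge c\Delta^2/2-C\,64^{-m}+c\,32^{-m}1_{\{z'\ne z\}}.
\end{aligned}
$$
For large $m$ it follows that
$$F_{\lambda_z}(\theta)\le F_{\lambda_z}(\theta(z,t))+64^{-m}\quad\Longrightarrow\quad\|\theta-\theta(z,t)\|\le C\epsilon.\tag{11}$$

*Step 3: the counter survives sampling.* Let $\beta=s\theta^*$, where $s=c_*/\sqrt{n_s}$ and the small constant $c_*$ is fixed in Step 4. The lower threshold on $m$ is chosen after $c_*$. Since $m\le n_s$, we have $\|\beta\|\le1$ for small $c_*$.

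Substitute $b=s\theta$ and the penalty parameter $s^{2-\gamma}\lambda$ in (1), and divide by $s^2$. Up to a constant, the result is
$$F_\lambda(\theta)+(\theta-\theta^*)^T(\hat\Sigma-\Sigma)(\theta-\theta^*)-2\xi^T(\theta-\theta^*),\tag{12}$$
where $\hat\Sigma=X_t^TX_t/n_t$ and $\xi=X_t^Tu_t/(sn_t)$. By F3 and $n_t/n_s\ge e^{10m}$, with probability at least $0.99$,
$$\|\hat\Sigma-\Sigma\|+\|\xi\|\le\tau:=Cc_*^{-1}\sqrt m\,e^{-5m}.$$

On this event, comparison with $\theta^*$ shows that every minimizer of (12) with $\lambda\in I$ lies within $C\sqrt m$ of $\theta^*$. Here we use $P(\theta^*)\le2m+1+\|\theta^*\|^2$. The points $\theta(z,t)$ lie in such a ball too. On the ball, the last two terms of (12) are together at most $Cm\tau\le64^{-m}/2$ in absolute value, because $e^5>64$.

By (11), simultaneously for all $z$, the path contains a model $s\hat\theta_z$ with
$$\|\hat\theta_z-\theta(z,t(\lambda_z))\|\le C\epsilon.$$

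*Step 4: the test set prefers a distant model.* The vector $g=X_s^Tu_s/\|u_s\|$ has law $N(0,\Sigma)$. Choose $z_j=\mathrm{sign}(g_j^+-g_j^-)$, and let $q=(1,\frac12,\dots,\frac12)^T$. Then
$$g^T(\hat\theta_z-\theta^*)\ge\frac{t_0}4\sum_j|g_j^+-g_j^-|-|g^Tq|-|g^T\theta^*|-C\epsilon\|g\|.$$
The sum has mean at least $m\sqrt{2/\pi}$ and, by F2, variance at most $Cm$. The subtracted terms have mean at most $C\sqrt m$. Together with F3 and $n_s\ge m$, this shows that with probability at least $0.9$,
$$g^T(\hat\theta_z-\theta^*)\ge c_1m,\quad\|g\|\le C\sqrt m,\quad\|X_s\|\le C\sqrt{n_s},\quad\tfrac12\le\frac{\|u_s\|}{\sqrt{n_s}}\le2.$$
These constants do not depend on $c_*$.

For every $b$,
$$n_s\{\mathcal R_s(b)-\mathcal R_s(\beta)\}=\|X_s(b-\beta)\|^2-2\|u_s\|\,g^T(b-\beta).\tag{13}$$
At $b=s\hat\theta_z$, the right side is at most $(Cc_*^2-c_1c_*)m$. Fix $c_*$ so small that this is at most $-c_1c_*m/2$. The same upper bound then holds at $b_{pen}$.

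On the other hand, the right side of (13) is at least $-C\sqrt{n_sm}\,\|b-\beta\|$. Hence $\|b_{pen}-\beta\|^2\ge cm/n_s$ with probability at least $0.8$, which proves the bound. On the same event, $\|b_{OLS}-\beta\|^2\le Ce^{-10m}m/n_s$. ∎

### Proof of Corollary 1

Apply Theorem 3. For $\gamma<1$, the quantities $\psi_\gamma$ and $\min\{p,\log n_t\}$ differ by at most $1+\log n_s$. Given $p/n_t\to0$, either one being $o(n_s)$ forces $n_s\to\infty$. The two conditions are therefore equivalent. ∎

### Proof of Theorem 4

Let $e(v)=u_t-Z_tv$ be the vector of training residuals.

**Lemma 3 (Width of the efficient set).** *Let $T\ge20$, $r\ge1/n$, $0<\tau\le2T\sqrt n(1+r)$ and $M=40T^2n^3$. Fix a training index $i$ and a sign. Let $V$ be the set of efficient $v$ with*
$$\|v\|\le r,\qquad\|e(v)\|\le2\tau,\qquad\pm e_i(v)\ge\tau/\sqrt n.$$
*Then $\mathbb P\{w(V)>Tr\}\le100M^3e^{-T^2/8}$.*

*Proof.* Changing the sign of an observation preserves both its law and all training errors. So we may take $i=1$ and the plus sign. Put $s=\tau/(rM)$ and $\bar s=\sqrt{1-s^2}$. Since $\tau/r\le4Tn^{3/2}$, we have $\bar s\ge0.99$ and $s(T+2\tau)\le r$.

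Let $z$ be the first row of $Z_t$, and let $g$ be an independent standard Gaussian vector. Then
$$z'=\bar sz+sg,\qquad g'=-sz+\bar sg$$
are independent standard Gaussian vectors. Moreover,
$$e_1(v)=f(v)+s\,g'^Tv,\qquad\text{where }f(v)=u_1-\bar s\,z'^Tv.$$
We estimate in two ways the probability of the event
$$E=\{\text{some }v\in V\text{ has }3Tr/4\le g'^Tv\le2Tr\}.$$

*Lower estimate.* Condition on the training set, and suppose that $w(V)>Tr$ and $|u_1|\le T$. A singleton has width zero. Adding one point to a nonempty subset of $V$ raises its width by at most $2r/\sqrt{2\pi}<r$. So some finite $F\subset V$ has width in $[Tr,(T+1)r]$.

By F2 and Chebyshev's inequality, $\max_Fg^Tv$ lies in $[(T-2)r,(T+3)r]$ with probability at least $3/4$. For $v\in V$ we also have $|sz^Tv|=s|u_1-e_1(v)|\le r$. The maximizer then witnesses $E$. Thus
$$\mathbb P(E)\ge\tfrac34\,\mathbb P\{w(V)>Tr,\ |u_1|\le T\}.\tag{14}$$

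*Upper estimate.* Condition instead on $z'$, $u_t$ and the other rows of $Z_t$. This fixes the functions $f$ and $k(v)=\sum_{i\ge2}e_i(v)^2$, while $g'$ remains standard Gaussian.

Cover $[-3\tau,3\tau]\times[0,4\tau^2]$ by at most $35M^3$ closed rectangles with sides $\tau/M$ and $\tau^2/M^2$. In each nonempty preimage under $(f,k)$ within the ball $\|v\|\le r$, choose a representative minimizing $P$. Except with probability $70M^3e^{-T^2/8}$, every representative $a$ satisfies $|g'^Ta|\le Tr/2$.

Suppose this holds and $v$ witnesses $E$. Since $sr=\tau/M$, the point $(f(v),k(v))$ lies in the covered region. Let $a$ be its representative. The difference $\Delta=e_1(v)-e_1(a)$ satisfies
$$\frac\tau M\le\Big(\frac T4-1\Big)\frac\tau M\le\Delta\le\Big(\frac{5T}2+1\Big)\frac\tau M\le\frac\tau{\sqrt n}\le e_1(v).$$
Consequently,
$$e_1(v)^2-e_1(a)^2\ge\Delta\,e_1(v)\ge\frac{\tau^2}{M\sqrt n}>\frac{\tau^2}{M^2}\ge|k(v)-k(a)|.$$
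So $a$ has strictly smaller eTE than $v$ and no larger penalty. This contradicts the efficiency of $v$.

Hence $\mathbb P(E)\le70M^3e^{-T^2/8}$. Combine this with (14) and $\mathbb P\{|u_1|>T\}\le2e^{-T^2/2}$. ∎

Now take $T=C_1\sqrt\psi$ with $C_1$ large. Consider the radii $r=2^j/n$, $j\ge0$, up to the first one exceeding $\sqrt H$. Let $V_r$ be the set of efficient models that satisfy (3) and $\|v\|\le r$.

Choose a deterministic minimizer $a_r$ of $P$ on the ball of radius $r$. By efficiency and F2, except with probability $e^{-T^2/2}$, every $v\in V_r$ has
$$H^{-1/2}\le\|e(v)\|\le\|e(a_r)\|\le2T\sqrt n(1+r).$$
Divide this range into intervals $[\tau,2\tau]$ with $\tau=2^lH^{-1/2}$. A residual vector of norm at least $\tau$ has a coordinate of absolute value at least $\tau/\sqrt n$. Thus $V_r$ is covered by at most $Cn\log(nTH)$ sets of the kind in Lemma 3.

There are at most $C\log(nH)$ radii. The total failure probability is therefore at most
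$$Cn\log^2(nTH)\,M^3e^{-T^2/8}\le\alpha/2$$
for large $C_1$. Outside this event, F2 gives $w(V_r)\le Cr\sqrt\psi$ for every radius.

Apply Lemma 2 to each $V_r$, with $t$ a large multiple of $\sqrt\psi$. This adds at most $\alpha/2$ to the failure probability. For a given $v$, use the smallest radius $r\ge\|v\|$, so that $r\le2\|v\|+1/n$. With $\zeta=\sqrt{\psi/n_s}\ge1/n$, we obtain
$$\big|D_s(v)/n_s-\|v\|^2\big|\le C\zeta\big(\|v\|^2+\|v\|+\zeta\big).$$
The condition on $n_s$ and Young's inequality give (4). Applying (4) to $\hat b$ and to any $b\in\mathcal B_H$ gives (5), because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

### Proof of Theorem 5

Put
$$p=\lceil H^{n_t/4}\rceil,\qquad J=\lfloor n_t(\log H)/32\rfloor,\qquad r=\tfrac17\sqrt{(\log J)/n_s}.$$
Then $\log J=\log n+\log\log H-O(1)$ and $\log J\le n_s$. Let $b^0=0$, and for $1\le j\le p$ let $b^j$ be $r$ times the $j$th coordinate vector. Set $P(b^j)=A^j$, and $P=A^{p+1}$ elsewhere. This penalty satisfies A4.

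The training errors of $b^0,\dots,b^p$ are almost surely distinct. By Lemma 1, we can choose the deterministic number $A$ so large that all their records are on the path with probability at least $1-1/n$. This includes $b^0$. Any model on the path other than the $b^j$ has maximal penalty, and so minimizes the eTE globally. Since $p>n_t$, its eTE is zero and it is not in $\mathcal B_H$.

Each $n_t\mathcal R_t(b^j)$ is a $\chi^2_{n_t}$ variable multiplied by $1$ or $1+r^2$. By the Chernoff bound, some $b^j$ has eTE below $1/H$ with probability at most $(p+1)(e/H)^{n_t/2}$. This tends to zero for large $H_0$. Also $\mathcal R(b^j)\le2\le H$. So with probability tending to one, all records belong to $\mathcal B_H$.

Next we count the records. Condition on $u_t$ with $\|u_t\|\ge\sqrt{n_t}/2$, an event whose probability tends to one. The errors of $b^1,\dots,b^p$ are then i.i.d. and continuous.

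Model $b^j$ improves on $b^0$ when column $j$ of $Z_t$ lies in the ball with center $u_t/r$ and radius $\|u_t\|/r$. This ball contains a ball of radius $\sqrt{n_t}/2$ whose boundary passes through the origin. The smaller ball contains a unit cube and lies within distance $\sqrt{n_t}$ of the origin. Its Gaussian measure is therefore at least $(2\pi e)^{-n_t/2}$.

For large $H_0$, at least $\sqrt p$ indices thus improve on $b^0$, with probability tending to one. Given these indices, their errors are i.i.d. and continuous. Since $\log\sqrt p\ge4J$, F6 shows that they include at least $J$ records, with probability tending to one.

Consider the first $J$ of these records, and let $Z_{s,j}$ be column $j$ of $Z_s$. The variables $g_j=Z_{s,j}^Tu_s/\|u_s\|$ are independent standard Gaussians. They are also independent of the components of the columns orthogonal to $u_s$. For the record $j$ with largest $g_j$, with probability tending to one,
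$$\sqrt{\log J}\le g_j\le2\sqrt{\log J},\qquad\|Z_{s,j}\|^2\le g_j^2+2n_s\le6n_s,\qquad\|u_s\|\ge\sqrt{n_s}/2.$$
Therefore
$$n_s\{\mathcal R_s(b^j)-\mathcal R_s(0)\}\le6n_sr^2-r\sqrt{n_s\log J}<0.$$
So $\hat b\ne0$, although $0=\beta$ belongs to $\mathcal B_H$. Every other model in $\mathcal B_H$ has excess error $r^2=(\log J)/(49n_s)$, which proves the theorem. ∎
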